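# How Many Communities Can a Spectral Crop Separate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral cropping builds a view of a node by keeping the nodes that lie near it in a few Laplacian eigenvectors. The existing guarantee says that, in a two-community stochastic block model, some crop has the correct majority label. We determine how many communities this operation can handle. In the dense planted partition model with $n$ nodes and $K$ communities, a crop using $r$ eigenvectors can recover the community of a typical node if and only if $K=o(n^{r/(2r+2)})$. The usual two-eigenvector crop therefore has threshold $n^{1/3}$. When $K\asymp n^{\alpha}$ with $0<\alpha<1/2$, exactly $\lfloor 1/(1-2\alpha)\rfloor$ eigenvectors are needed. This number also suffices for spectral clustering, whose standard guarantees use $K$ eigenvectors. We further describe the crops of all nodes in a general dense block model with finitely many communities. No gap is assumed between the eigenvalues that are kept and those that are discarded.

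## 1 Introduction

Graph contrastive learning needs views that change a graph while preserving its label. Ghose et al. (2023) proposed the *spectral crop* for this purpose. It treats the second and third Laplacian eigenvectors as planar coordinates and keeps the nodes in a region of the plane. Their Theorem 1 concerns a stochastic block model (SBM) with two equal communities. It states that, for a random centre and suitable radii, the crop and the ego-network have the centre's label as their majority label with high probability.

That statement leaves the radius unspecified, so even a crop consisting only of its centre satisfies it. It also gives no guarantee for graphs with many communities, where two coordinates might seem too few. With $K$ symmetric communities, the informative population eigenvalue has multiplicity $K-1$. The Davis–Kahan theorem locates this eigenspace, but it does not say which two directions the crop will use. We show that the edge noise selects directions that separate as many communities, in order of magnitude, as packing allows.

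**Table 1:** Guarantees in dense block models.

| Work | Communities | Eigenvectors | Conclusion |
|---|---|---|---|
| Ghose et al. (2023) | $2$ | $2$ | Some crop has the correct majority |
| Deng et al. (2021) | $2$ | $1$ | Exact partition |
| Mao and Zhang (2023) | $O(\sqrt n/\log^6 n)$ | $K$ | Exact partition |
| Theorem 1 | $o(n^{r/(2r+2)})$, sharp | Any fixed $r$ | A typical crop is almost exactly its community |
| Theorem 2 | Any fixed number | Any fixed $r$ | Criterion for every crop to be pure |

**Contributions.** *First*, we find the sharp number of communities that an $r$-eigenvector crop can recover, with an explicit range of radii and a converse. *Second*, we deduce that a bounded number of eigenvectors suffices to cluster $n^{1/2-\delta}$ communities, for every $\delta>0$. *Third*, we treat unequal sizes and general edge probabilities when $K$ is fixed. In the original two-community model, this replaces a correct majority at a random centre by complete purity at every centre.

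## 2 Related Work

**Spectral clustering in block models.** The analyses of McSherry (2001), Rohe et al. (2011), Lei and Rinaldo (2015) and Mao and Zhang (2023) allow many communities, but retain the whole informative eigenspace. For two symmetric communities, Abbe et al. (2020) and Deng et al. (2021) obtain exact recovery from one eigenvector down to the information-theoretic limit. These works cover sparser graphs than we do.

**Embeddings of lower dimension.** The closest result is due to Macgregor and Sun (2022). They prove that fewer than $K$ eigenvectors suffice under structural assumptions, including that the low-dimensional embedding of the graph of clusters is well separated. In the planted partition model the population graph of clusters is a uniformly weighted clique, which singles out no such embedding. Tremblay et al. (2016) and Macgregor (2023) reach dimension $O(\log K)$ with filtered random vectors, which mix all the informative eigenvectors.

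**Random matrix methods.** The reduction of a repeated outlier eigenvalue to a small random matrix is known for fixed rank; see Knowles and Yin (2014). Our proof of Theorem 2 follows that idea. Comparing a small-ball probability with the size of a net is the method of Rudelson and Vershynin (2008, 2016). We use it in Lemmas 3 and 6.

**Positioning our work.** We prove separation of the communities in the actual leading eigenvectors, instead of assuming it. The multiplicity of the eigenvalue may grow polynomially with $n$. To our knowledge, neither direction of the resulting threshold was known.

## 3 Spectral Crops in Block Models

The $n$ nodes are divided into communities $V_1,\dots,V_K$. Write $Y(v)$ for the label of $v$ and $V(v)=V_{Y(v)}$. The adjacency matrix $A$ is symmetric. Its entries $A_{vw}$, $v\le w$, are independent Bernoulli variables with means $P_{Y(v)Y(w)}$. Loops are allowed, as in Ghose et al. (2023).

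Let $D=\operatorname{diag}(A\mathbf 1)$. Let $\psi_1,\psi_2,\dots$ be orthonormal eigenvectors of $I-D^{-1/2}AD^{-1/2}$, in ascending order of eigenvalue, with ties broken arbitrarily. For fixed $r\ge1$, let $\Psi(v)$ be row $v$ of $\Psi=[\psi_2,\dots,\psi_{r+1}]$. The crop around $v$ and its overlap with the community of $v$ are

$$
C_\epsilon(v)=\{w:\|\Psi(w)-\Psi(v)\|\le\epsilon\},\qquad
J_\epsilon(v)=\frac{|C_\epsilon(v)\cap V(v)|}{|C_\epsilon(v)\cup V(v)|}.
$$

The crop in the theorem of Ghose et al. is the case $r=2$. An overlap above $1/2$ implies the correct majority label. An overlap tending to one means that the crop also contains almost the whole community.

We write $a\ll b$ for $a=o(b)$, and "w.h.p." for "with probability tending to one". Radii $\epsilon=\epsilon_n$ are deterministic unless they appear in a supremum.

## 4 Theoretical Analysis

### 4.1 Cropping with many communities

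In the *planted partition model*, each community has $m=n/K$ nodes. The edge probability is $p$ within a community and $z$ between communities, where $0<z<p<1$ are fixed. All proofs are in the supplement.

**Theorem 1.** *Fix $r\ge1$. In the planted partition model, let $K\to\infty$ and $n/K\to\infty$, and choose $v$ uniformly at random.*

*(a) If*
$$
K/n\ \ll\ \epsilon\ \ll\ n^{-1/2}K^{-1/r},
$$
*then $J_\epsilon(v)\to1$ in probability. If also $\epsilon\gg K\sqrt{\log n}/n$, then $C_\epsilon(v)=V(v)$ w.h.p.*

*(b) If $J_\epsilon(v)\to1$ in probability, then $\epsilon\gg K/n$ and $\epsilon=O(n^{-1/2}K^{-1/r})$.*

*(c) If $n^{r/(2r+2)}\ll K\ll\sqrt n$, then $\sup_{\epsilon\ge0}J_\epsilon(v)\to0$ in probability.*

*In particular, some sequence of radii gives $J_\epsilon(v)\to1$ in probability if and only if*
$$
K=o\big(n^{r/(2r+2)}\big).
$$

The Fiedler vector alone has threshold $n^{1/4}$, and adding $\psi_3$ raises it to $n^{1/3}$. For $K\ll(n/\log n)^{1/3}$, a typical two-eigenvector crop of suitable radius equals its community exactly. Part (c) shows that, above the threshold, it does not help to tune the radius to the graph and the centre.

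**Corollary 1.** *In the setting of Theorem 1, suppose $K=o(n^{r/(2r+2)})$. Then w.h.p. every constant-factor approximation to $K$-means on the rows of $\Psi$ misclassifies $o(n)$ nodes.*

### 4.2 Cropping in general block models

Now fix $K\ge2$, a symmetric $P\in(0,1)^{K\times K}$, and proportions $\pi_a>0$ with $|V_a|=\pi_an$. Set
$$
\delta_a=\sum_bP_{ab}\pi_b,\qquad \Theta_{ab}=P_{ab}\pi_b/\delta_a.
$$
The reversible stochastic matrix $\Theta$ has eigenvalues $1=\tau_1>\tau_2\ge\dots\ge\tau_K$. Put $\tau_i=0$ for $i>K$.

Call $a$ and $b$ *twins* if $\sqrt{\delta_a}\,\phi_a=\sqrt{\delta_b}\,\phi_b$ for every right eigenvector $\phi$ whose eigenvalue is a positive member of $\{\tau_2,\dots,\tau_{r+1}\}$. Let $\overline V(v)$ be the union of $V(v)$ and its twins.

**Theorem 2.** *Let $\sqrt{\log n}/n\ll\epsilon\ll n^{-1/2}$. W.h.p., $C_\epsilon(v)\subseteq\overline V(v)$ for every node $v$. If $\tau_{r+1}>0$, then w.h.p. $C_\epsilon(v)=\overline V(v)$ for every $v$.*

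Twins are defined by entire eigenspaces, even when the crop uses only one vector from an eigenspace. A single sample eigenvector thus separates every pair of communities that its population eigenspace separates.

**Corollary 2.** *Take two equal communities with within-community probabilities $p,q$ and cross probability $z$, where $p>q>z>0$ are fixed. Let $r=2$ and take $\epsilon$ as in Theorem 2. W.h.p., for every $v$:*

- *all nodes of $C_\epsilon(v)$ have label $Y(v)$;*
- *the ego-network of radius one has majority label $Y(v)$;*
- *the ego-network of radius two is the whole graph.*

*Moreover, for any $\omega\to\infty$, w.h.p. all but $o(n)$ centres have $|C_\epsilon(v)|\ge n^{3/2}\epsilon/\omega$.*

This implies Theorem 1 of Ghose et al. (2023). Their argument suppresses the third eigenvector by rescaling it, whereas here it has full weight.

### 4.3 Why few eigenvectors suffice

Scale the embedding by $\sqrt n$. Each community becomes a cloud of radius about $\eta=K/\sqrt n$. Since $K$ points in a bounded region of $\mathbb R^r$ have typical spacing $O(K^{-1/r})$, recovery requires $\eta\ll K^{-1/r}$.

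The main work is to show that this spacing is attained. We prove that the cloud centres form approximate eigenvectors, with relative error $O(\eta)$, of a $K\times K$ matrix built from the edge counts between communities. On a grid of mesh $t\ge\eta$ there are about $t^{-rK}$ candidate configurations. Each solves the approximate equation with probability at most about $t^{rK}$. Requiring $j$ centres to be close to other centres reduces the count by a factor $(Kt^r)^j$. When $j$ is proportional to $K$ and $Kt^r\to0$, this saving outweighs the remaining factors $e^{O(K)}$.

## 5 Conclusion

In the dense planted partition model, a crop with $r$ eigenvectors recovers typical communities precisely when $K=o(n^{r/(2r+2)})$. A repeated population eigenvalue is no obstacle. The limit comes from the number of noisy clouds that fit in $r$ dimensions.

## References

- E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
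- S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. *JMLR*, 2021.
- A. Ghose, Y. Zhang, J. Hao and M. Coates. Spectral augmentations for graph contrastive learning. *AISTATS*, 2023.
- A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. *Ann. Probab.*, 2014.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- P. Macgregor. Fast and simple spectral clustering in theory and practice. *NeurIPS*, 2023.
- P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022.
- X. Mao and J. Zhang. On the power of SVD in the stochastic block model. *NeurIPS*, 2023.
- F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.
- K. Rohe, S. Chatterjee and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.*, 2011.
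- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
- M. Rudelson and R. Vershynin. No-gaps delocalization for general random matrices. *GAFA*, 2016.
- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst. Compressive spectral clustering. *ICML*, 2016.

---

# Supplementary Materials

## List of contents

- Section A states the limitations, and Section B fixes notation and tools.
- Section C reduces the eigenvector equation to dimension $K$.
- Section D proves that most community centres are well spaced.
- Section E proves Theorem 1(a) and Corollary 1.
- Section F proves Theorem 1(b) and (c).
- Section G proves Theorem 2 and Corollary 2.

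## A Limitations

Edge probabilities are fixed throughout. For growing $K$, we require equal community sizes and treat typical centres. The threshold in $K$ and the lower end of the radius range are sharp. At the upper end, sufficiency uses $o(\cdot)$ while necessity gives $O(\cdot)$. We do not prove that the factor $\sqrt{\log n}$ is necessary for exact equality.

## B Notation and cited tools

Norms are Euclidean or operator norms unless marked. Constants $c,C>0$, and those in $O(\cdot)$, are deterministic and depend only on fixed parameters. For random quantities, $o(\cdot)$ is meant in probability.

Let $W=A-\mathbb EA$. For a fixed matrix $Z$ with $j$ orthonormal columns, Hoeffding's inequality and a $1/4$-net give
$$
\mathbb P\big(\|Z^TWZ\|>C\sqrt j\big)\le 2e^{-j}. \tag{1}
$$
Together with Hoeffding's inequality for the degrees, this shows that
$$
\mathcal E=\{\|W\|\le C\sqrt n,\ \ \|W\mathbf 1\|_\infty\le C\sqrt{n\log n}\}
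$$
has probability $1-O(n^{-10})$. The event $\mathcal E$ is invariant under permutations of the nodes.

Apart from textbook results, we use the following two theorems.

**Convex concentration (Talagrand, 1996).** If $F$ is a convex, $\ell$-Lipschitz function of independent variables in $[-1,1]$, then $\mathbb P(|F-\mathbb EF|>C\ell s)\le Ce^{-s^2}$ for all $s>0$.

**Densities of projections (Rudelson and Vershynin, 2015).** Suppose $X$ has independent coordinates with densities at most $\rho$. Its orthogonal projection onto any fixed $\ell$-dimensional subspace has density at most $(C\rho)^\ell$.

In particular, suppose $\rho=O(1)$ and $\mathcal T$ is a linear map onto an $\ell$-dimensional space whose $\ell$ singular values are at least $c$. Integrating the density over a ball gives
$$
\mathbb P\big(\|\mathcal TX\|\le t\sqrt\ell\big)\le(Ct)^\ell. \tag{2}
$$

**Notation for Sections C–F.** These sections concern the planted partition model with $K\to\infty$ and $m\to\infty$. Put
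$$
\eta=K/\sqrt n,\qquad \lambda=(p-z)m,\qquad d=\lambda+zn,\qquad B=D/d=I+\operatorname{diag}(W\mathbf 1)/d.
$$
Then $\lambda\asymp\sqrt n/\eta$ and $\lambda/d\asymp1/K$. On $\mathcal E$, $\|B-I\|=O(\sqrt{\log n/n})$.

Let $U$ be the $n\times K$ matrix with columns $m^{-1/2}\mathbf 1_{V_a}$, and let $Q=I-UU^T$. We have
$$
\mathbb EA=z\mathbf 1\mathbf 1^T+\lambda UU^T.
$$
Its eigenvalues are $d$, then $\lambda$ with multiplicity $K-1$, and zero. Finally, set
$$
\Gamma=U^TWU,\qquad H=\Gamma-(\lambda/d)\operatorname{diag}(\Gamma\mathbf 1).
$$
By (1), w.h.p. $\|\Gamma\|=O(\sqrt K)$. Hence $\|\Gamma\mathbf 1\|_\infty=O(K)$ and $\|H\|=O(\sqrt K)$.

## C Factorizing the eigenvector equation

Throughout this section assume $\eta\to0$. For $\mu\in[\lambda/2,2\lambda]$, define
$$
N_\mu=W-(\mu/d)\operatorname{diag}(W\mathbf 1).
$$
Since $\|Ux\|_\infty\le m^{-1/2}\|x\|$, every symmetric matrix $E$ satisfies
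$$
\|\operatorname{diag}(E\mathbf 1)U\|\le m^{-1/2}\|E\mathbf 1\|\le\sqrt K\,\|E\|. \tag{3}
$$
On $\mathcal E$, uniformly in $\mu$, we therefore have
$$
\|N_\mu\|=o(\lambda),\qquad \|(N_\mu-W)U\|=o(\sqrt n),\qquad \|(B^{1/2}-I)U\|=O(\sqrt{K/n})=o(\eta). \tag{4}
$$
On this event we can define
$$
R_\mu=Q(\mu I-QN_\mu Q)^{-1}Q,\qquad T_\mu=R_\mu N_\mu U,\qquad \Sigma_\mu=U^TN_\mu T_\mu.
$$
By (4), $\|\mu R_\mu-Q\|=o(1)$, so
$$
T_\mu=\mu^{-1}QWU+o(\eta),\qquad \|T_\mu\|=O(\eta),\qquad \|\Sigma_\mu\|=O(K). \tag{5}
$$
The bound on $\Sigma_\mu$ is much larger than $\|H\|$. The next lemma shows that, on $\mathbf 1^\perp$, the matrix $\Sigma_\mu$ is nearly scalar.

**Lemma 1.** *Fix $\kappa_0>0$. There are deterministic numbers $\alpha_\mu,\beta_\mu$ such that w.h.p., for all $|\mu-\lambda|\le\kappa_0K$,*
$$
\|\Sigma_\mu-\alpha_\mu I-\beta_\mu\mathbf 1\mathbf 1^T\|=O(\eta\sqrt K),
$$
*and every submatrix formed by $K$ rows of $T_\mu$ has norm $O(\eta\sqrt{K\log n/n})$.*

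**Proof.** These values of $\mu$ lie in $[\lambda/2,2\lambda]$ because $K=o(\lambda)$. For $x\in\mathbb R^K$ and $w\in\mathbb R^n$ of norm at most one, set
$$
F_{\mu,x,w}(W)=\max_{y=Qy,\ \|y\|\le\kappa_1\eta}\Big\{2y^T(N_\mu Ux+\sqrt n\,w)+y^TN_\mu y-\mu\|y\|^2\Big\}.
$$
On $\mathcal E$, the maximizer without the norm constraint is $R_\mu(N_\mu Ux+\sqrt n\,w)$, which has norm $O(\eta)$. Choose the constant $\kappa_1$ so that it is feasible. Then, on $\mathcal E$,
$$
F_{\mu,x,0}=x^T\Sigma_\mu x,\qquad F_{\mu,x,w}-F_{\mu,x,-w}=4\sqrt n\,w^TT_\mu x. \tag{6}
$$

*Concentration.* The function $F$ is a maximum of affine functions of $W$, so it is convex. Put $\theta=\mu/d=O(1/K)$. By (3), replacing $W$ by $W+E$ changes the objective by at most
$$
\|E\|\Big(2\|y\|(1+\theta\sqrt K)+\|y\|^2(1+\theta\sqrt n)\Big)=O(\eta)\|E\|,
$$
where we used $\theta\sqrt n\,\eta=\theta K=O(1)$. Thus $F$ is $O(\eta)$-Lipschitz in the independent entries of $W$, and
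$$
\mathbb P(|F-\mathbb EF|>C\eta s)\le Ce^{-s^2}. \tag{7}
$$

*Means.* Since $\|W\|\le n$, we always have $|F|=O(n)$. The complement of $\mathcal E$ therefore contributes $O(n^{-9})$ to $\mathbb EF$.

Permuting whole communities shows that $\mathbb E[\Sigma_\mu\mathbf 1_{\mathcal E}]$ has the form $\alpha_\mu I+\beta_\mu\mathbf 1\mathbf 1^T$. Permuting nodes within communities shows that each column of $\mathbb E[T_\mu\mathbf 1_{\mathcal E}]$ is constant on communities. These columns also lie in the range of $Q$, so they vanish.

*Union bounds.* First restrict $\mu$ to a grid of spacing one, which has $O(K)$ points. For the first assertion, apply (6) and (7) with $s=C\sqrt K$ to a $1/4$-net of at most $9^K$ unit vectors $x$. For the second, also let $w$ range over $1/4$-nets of the unit spheres of all $K$-dimensional coordinate subspaces. There are at most $(9n)^K$ such vectors, so $s=C\sqrt{K\log n}$ suffices.

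Finally, on $\mathcal E$ the derivative of the objective in $\mu$ is $O(\eta\sqrt{K/n}+\eta^2)=O(\eta^2)$. By (6), both assertions extend to all $\mu$, using $\alpha_\mu,\beta_\mu$ from the nearest grid point. ∎

**Lemma 2.** *W.h.p. there is a $K\times r$ matrix $g$ with $g^Tg=I+o(1)$ and the following properties. Write $g(a)$ for its rows, and put*
$$
x_v=\sqrt n\,\Psi(v),\qquad \xi_a=\sqrt K\,g(a),\qquad e_v=\|x_v-\xi_{Y(v)}\|.
$$

*(i) $\Psi=Ug+\lambda^{-1}QWUg+o(\eta)$. In particular, $\sum_ve_v^2=O(n\eta^2)$.*

*(ii) $\sum_{v\in S}e_v^2=O(K\eta^2\log n)$ for every set $S$ of $K$ nodes.*

*(iii) $\|Hg-g\Lambda-\mathbf 1b^T\|=O(\eta\sqrt K)$ for some $b\in\mathbb R^r$ and some diagonal $\Lambda$ with $\|\Lambda\|=O(\sqrt K)$.*

**Proof.** For $1\le i\le r$, let $f_i=B^{-1/2}\psi_{i+1}$. Then $Af_i=\mu_iBf_i$, where $\mu_i$ is the $(i+1)$st largest eigenvalue of $B^{-1/2}AB^{-1/2}$. Weyl's inequality and the min–max principle give $\mu_i=(1+o(1))\lambda$. The eigenvector equation reads
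$$
\big(z\mathbf 1\mathbf 1^T+\lambda UU^T-\mu_iI+N_{\mu_i}\big)f_i=0. \tag{8}
$$

Let $g$ have columns $g_i=U^Tf_i$. Applying $Q$ to (8) gives
$$
f_i=Ug_i+T_{\mu_i}g_i. \tag{9}
$$
Recall that $B=I+o(1)$ and that $\psi_1$ is proportional to $B^{1/2}\mathbf 1$. Orthonormality of the $\psi_i$ and (5) then give $g^Tg=I+o(1)$ and $\mathbf 1^Tg_i=o(\sqrt K)$. Multiplying (9) by $B^{1/2}$ and using (4) and (5) proves (i).

Next apply $U^T$ to (8). Since $U^T\operatorname{diag}(W\mathbf 1)U=\operatorname{diag}(\Gamma\mathbf 1)$, we obtain
$$
\Big(zm\mathbf 1\mathbf 1^T+(\lambda-\mu_i)I+\Gamma-\frac{\mu_i}{d}\operatorname{diag}(\Gamma\mathbf 1)+\Sigma_{\mu_i}\Big)g_i=0. \tag{10}
$$
The projection of $g_i$ onto $\mathbf 1^\perp$ has norm $1+o(1)$. Projecting (10) onto $\mathbf 1^\perp$ and using (5) gives $|\mu_i-\lambda|=O(K)$. Hence Lemma 1 applies.

Replacing $\mu_i/d$ by $\lambda/d$ in (10) costs $O(K^2/n)=O(\eta^2)$. For some scalar $b_i$, it follows that
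$$
Hg_i=(\mu_i-\lambda-\alpha_{\mu_i})g_i+b_i\mathbf 1+O(\eta\sqrt K).
$$
Projecting onto $\mathbf 1^\perp$ again shows that the coefficient of $g_i$ is $O(\sqrt K)$. This proves (iii).

Finally, (9) gives
$$
x_v-\xi_{Y(v)}=(\sqrt{B_{vv}}-1)\,\xi_{Y(v)}+\sqrt{nB_{vv}}\,\big((T_{\mu_i}g_i)_v\big)_{i\le r}.
$$
The first term is $O(\sqrt{K\log n/n})=O(\eta\sqrt{\log n})$. The second assertion of Lemma 1 bounds the sum of squares of the other term over $S$. This proves (ii). ∎

## D Spacing of the community centres

**Lemma 3.** *Suppose $t=t_n\ge\eta$ and $Kt^r\to0$. W.h.p., all but $o(K)$ of the centres $\xi_a$ are at distance greater than $4t$ from every other centre.*

**Proof.** The hypotheses imply $\eta\to0$, so Lemma 2 applies. Increasing $t$ if necessary, assume $t\ge K^{-2}$. Fix $\delta\in(0,1)$ and put $j=\lfloor\delta K/2\rfloor$. We show that w.h.p. fewer than $\delta K$ centres have another centre within $4t$.

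*Smoothing.* The entries $\Gamma_{ab}$, $a\le b$, are independent. Each $m\Gamma_{ab}$ is a shifted integer variable with atoms of size $O(1/m)$. Indeed, off the diagonal it is a centred binomial with $m^2$ trials. On the diagonal it is twice a centred binomial with $\binom m2$ trials, plus an independent loop term.

Add independent uniform variables on $[-1/(2m),1/(2m)]$ to these entries, and call the resulting symmetric matrix $\widetilde\Gamma$. Its independent entries have densities $O(1)$. The matrix $\widetilde H=\widetilde\Gamma-(\lambda/d)\operatorname{diag}(\widetilde\Gamma\mathbf 1)$ satisfies
$$
\|\widetilde H-H\|=O(K/m)=O(\eta^2).
$$

*One candidate.* Fix a $K\times r$ matrix $h$ with singular values in $[1/2,2]$. Let $\Pi_h$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $h$. Consider the map
$$
\mathcal T(X)=\Pi_h\big(X-(\lambda/d)\operatorname{diag}(X\mathbf 1)\big)h
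$$
from symmetric matrices to $\{E\in\mathbb R^{K\times r}:\Pi_hE=E\}$. The target has dimension between $r(K-r-1)$ and $rK$.

Given $E$ in the target, take $X=Eh^T+hE^T$. Then $\|X\|_F\le4\|E\|_F$. Using $E^Th=0$ and $\|X\mathbf 1\|_\infty\le\sqrt K\|X\|_F$, we get
$$
\langle E,\mathcal T(X)\rangle\ge\|Eh^T\|_F^2-CK^{-1/2}\|E\|_F^2\ge\tfrac18\|E\|_F^2
$$
for large $K$. Thus $\|\mathcal T^*E\|_F\ge c\|E\|_F$, so $\mathcal T$ is onto and its singular values are bounded below. For any constant $\kappa$, inequality (2) now gives
$$
\mathbb P\big(\|\Pi_h\widetilde Hh\|_F\le\kappa t\sqrt K\big)\le(C\kappa t)^{r(K-r-1)}. \tag{11}
$$

*Rounding.* Suppose at least $\delta K$ centres have another centre within $4t$. Join two indices when their centres are within $4t$, discard the isolated indices, and two-colour a spanning forest. Choose $j$ indices from the larger colour class and call them *followers*. Each follower's centre is within $4t$ of a non-follower's centre.

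Round every $\xi_a$ to $t\mathbb Z^r$, and let $\sqrt K\,h$ be the matrix of rounded rows. Then $\|h-g\|_F\le t\sqrt r$, so the singular values of $h$ lie in $[1/2,2]$. By Lemma 2(iii), $\|H\|=O(\sqrt K)$ and $t\ge\eta$,
$$
\|\Pi_h\widetilde Hh\|_F=\|\Pi_h(\widetilde Hh-h\Lambda-\mathbf 1b^T)\|_F=O(t\sqrt K).
$$

*Counting.* The matrix $h$ belongs to a deterministic family, which we count as follows.

- There are at most $2^K$ choices for the set of followers.
- The other rounded rows form a point of $t\mathbb Z^{r(K-j)}$ of norm $O(\sqrt K)$. Since $K-j\ge K/2$, comparing volumes gives at most $(C/t)^{r(K-j)}$ choices.
- Each follower is a lattice point within $O(t)$ of one of those rows, so it has at most $CK$ choices.

By (11), the probability that some member of the family satisfies the last displayed bound is at most
$$
2^K(C/t)^{r(K-j)}(CK)^j(Ct)^{r(K-r-1)}\le (C')^K\,(Kt^r)^j\,K^{2r(r+1)}.
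$$
This tends to zero because $j\sim\delta K/2$ and $Kt^r\to0$. Since $\delta$ was arbitrary, the lemma follows. ∎

## E Crops below the threshold

**Proof of Theorem 1(a).** Put $t=\sqrt n\,\epsilon$, so that $\eta\ll t\ll K^{-1/r}$. Call a node $w$ *stray* if $e_w>t/2$. By Lemma 2(i), there are $o(n)$ stray nodes. Call a community *isolated* if its centre is more than $4t$ from every other centre. By Lemma 3, all but $o(K)$ communities are isolated.

For an isolated community $a$, let $s_a$ count the stray nodes $w$ that satisfy $w\in V_a$ or $\|x_w-\xi_a\|\le2t$. The balls in this definition are disjoint, so $\sum_as_a$ is at most twice the number of stray nodes.

Let $v\in V_a$ be non-stray. Its crop contains every non-stray node of $V_a$. The crop also lies within distance $3t/2$ of $\xi_a$, so it contains no non-stray node of another community. Therefore
$$
|C_\epsilon(v)\,\triangle\,V_a|\le s_a.
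$$
Since $\sum_as_a=o(Km)$, Markov's inequality gives $s_a=o(m)$ for all but $o(K)$ communities. Hence $J_\epsilon(v)\to1$ in probability.

If $t\gg\eta\sqrt{\log n}$, apply Lemma 2(ii) to the $K$ largest values of $e_v$. It shows that there are only $o(K)$ stray nodes. Then $s_a=0$ for all but $o(K)$ communities, which proves the exact statement. ∎

**Proof of Corollary 1.** Choose $\eta\ll t\ll K^{-1/r}$ and keep the terminology above. The centres $\xi_a$ have $K$-means cost $O(n\eta^2)$ on the points $x_v$. Any constant-factor solution therefore has cost $O(n\eta^2)$ as well.

Call a node *regular* if it is non-stray, belongs to an isolated community, and lies within $t/2$ of its assigned $K$-means centre. All but $o(n)$ nodes are regular. Two regular nodes in one cluster have community centres within $2t$, so they belong to the same community.

Thus $K-o(K)$ communities contain regular nodes, and these nodes occupy disjoint sets of clusters. There are only $K$ clusters, so only $o(K)$ communities have regular nodes in more than one. Those communities contain $o(n)$ nodes. Matching each remaining community to its cluster classifies all its regular nodes correctly. ∎

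## F Crops above the threshold

**Lemma 4.** *Let $x_1,\dots,x_n\in\mathbb R^r$ satisfy $\sum_v\|x_v\|^2\le rn$, and let $0<t\le1\le M$ and $\ell>0$. All but*
$$
rn/M^2+\ell\,(CM/t)^r
$$
*of the points have at least $\ell$ points within distance $t$.*

**Proof.** At most $rn/M^2$ points lie outside $[-M,M]^r$. Divide this cube into at most $(CM/t)^r$ cells of diameter at most $t$. Discard the points in cells that contain fewer than $\ell$ points. ∎

Apply the lemma to $x_v=\sqrt n\,\Psi(v)$ with radius $\min(t,1)$, taking $\ell=Mm$ and $M\to\infty$ slowly enough. Since $J_\epsilon(v)\le m/|C_\epsilon(v)|$, we obtain
$$
Kt^r\to\infty\quad\Longrightarrow\quad\sup_{\epsilon\ge t/\sqrt n}J_\epsilon(v)\to0\ \text{ in probability}. \tag{12}
$$

The next lemma bounds the width of a community's cloud from below. Let $\sigma^2=\min\{p(1-p),z(1-z)\}$, and let $\gamma$ be a standard normal variable.

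**Lemma 5.** *Suppose $\eta\to0$, and fix $s>0$. W.h.p.,*
$$
\frac1n\sum_v\frac{|C_{s/\lambda}(v)\cap V(v)|}{m}\le\mathbb P(|\gamma|\le2s/\sigma)+o(1).
$$

**Proof.** Let $\varphi:\mathbb R\to[0,1]$ be $(1/s)$-Lipschitz, equal to one on $[-s,s]$, and zero outside $[-2s,2s]$. For $u\in\mathbb R^n$, put
$$
\Phi(u)=\frac1{nm}\sum_{v,w:\,Y(v)=Y(w)}\varphi(u_v-u_w).
$$
This function is unchanged by adding a vector in the range of $U$. Also,
$$
|\Phi(u)-\Phi(u')|\le\frac{2\|u-u'\|_1}{sn}\le\frac{2\|u-u'\|}{s\sqrt n}. \tag{13}
$$
The quantity in the lemma is at most $\Phi(\lambda\psi_2)$. By Lemma 2(i) and (13), this equals $\Phi(Wh)+o(1)$ for some unit vector $h$ in the range of $U$. It suffices to bound $\Phi(Wh)$ uniformly over such vectors.

Fix $h$. For distinct $v,w$, the difference $(Wh)_v-(Wh)_w$ is a sum of independent centred terms of size $O(m^{-1/2})$. Its variance is at least $2\sigma^2(1-2/m)\ge\sigma^2$. The Berry–Esseen theorem gives
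$$
\mathbb E\Phi(Wh)\le\mathbb P(|\gamma|\le2s/\sigma)+O(m^{-1/2}).
$$

Changing the edge $vw$ changes $\Phi(Wh)$ by at most $2(|h_v|+|h_w|)/(sn)$. The squares of these bounds sum to $O(1/n)$. By the bounded differences inequality, $\Phi(Wh)$ exceeds its mean by $\delta$ with probability at most $e^{-c\delta^2n}$.

A $\delta$-net of the vectors $h$ has size at most $(3/\delta)^K=e^{o(n)}$. On $\mathcal E$, passing from the net to all $h$ costs $O(\delta)$ by (13). Take a union bound and then let $\delta\to0$. ∎

**Lemma 6.** *If $K\ge c\sqrt n$ and $K=o(n)$, no sequence of radii gives $J_\epsilon(v)\to1$ in probability.*

**Proof.** Suppose otherwise. By (12), $t=\sqrt n\,\epsilon$ tends to zero. In each community choose a node $v_a$ maximizing $J_\epsilon$. W.h.p. the set
$$
S=\bigcup_a\big(V_a\setminus C_\epsilon(v_a)\big)
$$
has $o(n)$ nodes. Let $\mathcal L_S$ be the span of the columns of $U$ and the coordinate vectors in $S$. On $V_a\setminus S$, the entries of $\psi_2$ differ from $\psi_2(v_a)$ by at most $\epsilon$. Hence $\operatorname{dist}(\psi_2,\mathcal L_S)\le t$.

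For $f=B^{-1/2}\psi_2$, the eigenvector equation is $Wf=\mu_1Bf-(\mathbb EA)f$. Now $\lambda=O(\sqrt n)$, so $\mu_1=O(\sqrt n)$ on $\mathcal E$. Both $f$ and $Bf$ equal $\psi_2+o(1)$, and $(\mathbb EA)f\in\mathcal L_S$. There is therefore a unit vector $u\in\mathcal L_S$ with
$$
\operatorname{dist}(Wu,\mathcal L_S)=o(\sqrt n). \tag{14}
$$

To rule this out, fix a unit vector $u$ and a vector $y$. Choose a set $S'$ of $\lceil n/2\rceil$ coordinates carrying at least half of $\|u\|^2$. Condition on all edges except those between $S'$ and its complement. The variables $(Wu-y)_v$, $v\notin S'$, are then independent. Each has variance at least $\sigma^2/2$ and a bounded fourth central moment. By the Paley–Zygmund inequality, each has absolute value at least $c$ with probability at least $c$. Hoeffding's inequality gives a constant $c_0>0$, independent of $u$ and $y$, such that
$$
\mathbb P(\|Wu-y\|\le c_0\sqrt n)\le e^{-c_0n}.
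$$

Enlarge $S$ to size $\lfloor\delta n\rfloor$. For each set of this size, take nets of the unit sphere of $\mathcal L_S$ and of its ball of radius $C\sqrt n$, at a sufficiently small constant relative precision. For small fixed $\delta$ and large $n$, the number of resulting pairs $(u,y)$ is at most
$$
\binom n{\lfloor\delta n\rfloor}C^{K+\delta n}\le e^{c_0n/2}.
$$
A union bound, together with $\|W\|\le C\sqrt n$, contradicts (14). ∎

**Proof of Theorem 1(b).** Applying (12) along subsequences gives $K(\sqrt n\,\epsilon)^r=O(1)$. Applying Lemma 6 along subsequences gives $\eta\to0$. If $\lambda\epsilon\le s$ along a subsequence, then along it Lemma 5 yields
$$
\limsup\mathbb EJ_\epsilon(v)\le\mathbb P(|\gamma|\le2s/\sigma)<1,
$$
a contradiction. Thus $\lambda\epsilon\to\infty$, which means $\epsilon\gg K/n$. ∎

**Proof of Theorem 1(c).** Here $\eta\to0$ and $K\eta^r\to\infty$. Choose $s_n\to0$ with $K(s_n\eta)^r\to\infty$. Since $\sqrt n/\lambda\asymp\eta$, statement (12) covers all $\epsilon\ge s_n/\lambda$. For any fixed $s>0$ and large $n$,
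$$
\sup_{\epsilon\le s_n/\lambda}J_\epsilon(v)\le\frac{|C_{s/\lambda}(v)\cap V(v)|}{m}.
$$
By Lemma 5, the right side has mean at most $\mathbb P(|\gamma|\le 2s/\sigma)+o(1)$. Letting $s\to0$ completes the proof. ∎

## G General block models and ego-networks

**Proof of Theorem 2.** Put $\zeta=\sqrt{\log n/n}$, $\bar A=\mathbb EA$ and $\bar D=\mathbb ED$. On $\mathcal E$,
$$
\|D^{-1/2}AD^{-1/2}-\bar D^{-1/2}\bar A\bar D^{-1/2}\|=O(\zeta).
$$
The second matrix has the same nonzero eigenvalues as $\Theta$. Fix $i\in\{2,\dots,r+1\}$ with $\tau=\tau_i>0$. The eigenvalue of $D^{-1/2}AD^{-1/2}$ belonging to $\psi_i$ is $\hat\tau=\tau+O(\zeta)$.

Let $j$ be the multiplicity of $\tau$. Choose a basis of its right eigenspace whose rows $\phi(a)\in\mathbb R^j$ satisfy
$$
\sum_a\pi_a\delta_a\,\phi(a)\phi(a)^T=I.
$$
Let $Z$ be the $n\times j$ matrix with rows $n^{-1/2}\phi(Y(v))$, so that $Z^T\bar DZ=nI$. The matrix $S=\bar A-\tau\bar D$ has the range of $Z$ as its kernel, and its other eigenvalues have modulus at least $cn$. Its pseudoinverse thus satisfies $\|S^+\|=O(1/n)$.

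Set $N=W-\tau\operatorname{diag}(W\mathbf 1)$, so that $\|N\|=O(n\zeta)$. Write
$$
f=\sqrt n\,D^{-1/2}\psi_i=Zg+y,\qquad Z^Ty=0.
$$
The eigenvector equation gives
$$
(S+N)f=(\hat\tau-\tau)Df,\qquad y=S^+\big((\hat\tau-\tau)Df-Nf\big). \tag{15}
$$
Hence $\|y\|=O(\zeta)$. Since $f^TDf=n$, also $\|g\|=1+o(1)$.

*Entrywise expansion.* For every node $v$,
$$
\hat\tau D_{vv}f_v=\tau\bar D_{vv}(Zg)_v+(WZg)_v+(Ay)_v.
$$
By Hoeffding's inequality, w.h.p. all entries of $WZ$ are $O(\sqrt{\log n})$. Moreover, $|(Ay)_v|\le\sqrt n\,\|y\|=O(\sqrt{\log n})$. Uniformly over $a$ and $v\in V_a$, it follows that
$$
\psi_i(v)=n^{-1/2}\sqrt{\delta_a}\,\phi(a)^Tg+O(\sqrt{\log n}/n). \tag{16}
$$
If $\tau_{r+1}>0$, this applies to all $r$ coordinates and gives $\overline V(v)\subseteq C_\epsilon(v)$.

*Separating non-twins.* If $a$ and $b$ are not twins, choose $i$ so that
$$
\ell=\sqrt{\delta_a}\,\phi(a)-\sqrt{\delta_b}\,\phi(b)\ne0.
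$$
There are finitely many such pairs, and $\sqrt n\,\epsilon\to0$. By (16), it suffices to show that $|\ell^Tg|$ is bounded away from zero in probability. This is immediate when $j=1$, so assume $j\ge2$.

Put $s=n(\hat\tau-\tau)$. Multiplying the first equation of (15) by $Z^T$ gives
$$
Z^TNZg+Z^TNy=s\,(g+O(\zeta)).
$$
The first term is $O(\sqrt{\log n})$ w.h.p. by Hoeffding's inequality, and the second is $O(\log n)$. Thus $s=O(\log n)$, and (15) improves to $y=-S^+NZg+O(\zeta^2)$. Consequently,
$$
H_ng=sg+o(1),\qquad H_n=Z^TNZ-Z^TNS^+NZ. \tag{17}
$$

The linear map $W\mapsto NZ$ has norm $O(1)$, because the entries of $Z$ are $O(n^{-1/2})$. Each entry of $Z^TNS^+NZ$ is therefore a quadratic form in the independent entries of $W$, with rank $O(n)$ and operator norm $O(1/n)$. Its mean is $O(1)$ and its variance is $O(1/n)$.

For the first term of $H_n$, we have
$$
Z^TNZ=\frac1n\sum_{v<w}W_{vw}X_{Y(v)Y(w)}+o(1),
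$$
where, for any labels $a,b$,
$$
X_{ab}=\phi(a)\phi(b)^T+\phi(b)\phi(a)^T-\tau\phi(a)\phi(a)^T-\tau\phi(b)\phi(b)^T.
$$
The vectors $\phi(a)$ span $\mathbb R^j$, and $X_{aa}=2(1-\tau)\phi(a)\phi(a)^T$ with $\tau<1$. Hence the $X_{ab}$ span all symmetric $j\times j$ matrices. All edge variances are positive, so the central limit theorem gives a nondegenerate Gaussian limit for $Z^TNZ$. Thus every subsequence has a further subsequence along which $H_n$ converges in law to a matrix $H_\infty$ with a density.

Define the continuous function
$$
\rho(X)=\min\{\|Xu-s'u\|:\ \|u\|=1,\ u\perp\ell,\ s'\in\mathbb R\}.
$$
If $\rho(X)=0$ for a symmetric $X$, then $\det[\ell,X\ell,\dots,X^{j-1}\ell]=0$. This polynomial is not identically zero: take $X$ with simple spectrum and no eigenvector orthogonal to $\ell$. Therefore $\rho(H_\infty)>0$ almost surely.

On the other hand, take $u$ to be a unit vector in $\ell^\perp$ nearest to $g/\|g\|$. Then (17) gives
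$$
\rho(H_n)\le C\|H_n\|\,|\ell^Tg|+o(1).
$$
Since $\|H_n\|$ is tight, $|\ell^Tg|$ is bounded away from zero in probability. ∎

**Proof of Corollary 2.** Here
$$
\tau_2=\frac{pq-z^2}{(p+z)(q+z)}>0.
$$
This eigenvalue is simple, and its eigenvector has entries of opposite signs. The communities are therefore not twins, and Theorem 2 gives purity. The case $p=1$ is included, since positive edge variances were used only when $j\ge2$.

By (16), $\psi_2$ varies by $o(\epsilon)$ within each community. Apply Lemma 4 in dimension one to the $n/2$ values $\sqrt{n/2}\,\psi_3(v)$ in each community, with
$$
t=\tfrac12\sqrt{n/2}\,\epsilon,\qquad \ell=n^{3/2}\epsilon/\omega,\qquad M=\sqrt\omega.
$$
All but $O(n/\sqrt\omega)$ centres then have at least $\ell$ nodes in their crop.

Finally, by Hoeffding's inequality, every node has at least $qn/2-o(n)$ neighbours in its own community and $zn/2+o(n)$ in the other. This gives the claim for radius one. The probability that some pair of nodes has no common neighbour is at most $n^2(1-z^2)^{n-2}\to0$, which gives the claim for radius two. ∎
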